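# Low-tubal-rank Tensor Completion at the Optimal Sampling Rate using Entropic Incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multidimensional data are often close to, but not equal to, a tensor of low tubal-rank. This paper asks how many random entries of an $n\times n\times k$ tensor $\mathcal T$ are needed to recover its leading tubal-rank-$r$ part with error $\epsilon\|\mathcal T\|_F$. The guarantee of Liu, Aeron, Aggarwal and Wang is cubic in $r$, grows with the condition number, and requires a well-spread residual. We give a polynomial-time algorithm, *Tubal-Ent-Proj*, without these restrictions. First, we prove that
$$O\Big(\mu rnk\Big(\log\frac1\epsilon+\frac{\nu^2}{\gamma^2\epsilon^2}\Big)\Big)$$
entries suffice. Here $\nu$ is the relative size of the residual, $\gamma$ is the relative spectral gap, and $\mu$ is an *entropic coherence*, which measures leverage scores across frequencies in the $L\log L$ norm. Second, for constant gap and $\epsilon\ge 1/(nk)$, no estimator improves this by more than a constant factor. Third, $L\log L$ is the weakest Orlicz norm for which this rate holds. Under the usual tensor incoherence condition, with parameter $\mu_0$, a factor $\log(n/(\mu_0r))$ is unavoidable for long tubes. Thus noisy tensor completion is strictly harder than its matrix counterpart.

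## I. Introduction

Videos, seismic records and radio fingerprints contain many shifted copies of a few patterns. The low-tubal-rank model [2] describes such data by a product of two thin tensors, in which scalar multiplication is replaced by circular convolution. In practice most entries may be missing, and the model is only approximate. A completion guarantee should therefore use few samples and ask little of the residual.

Liu, Aeron, Aggarwal and Wang [1] gave such a guarantee by extending Hardt's analysis of alternating minimization [5]. Let $\mathcal T=\mathcal M+\mathcal N$ have size $n\times n\times k$, with $\mathcal M$ its leading tubal-rank-$r$ part. Their Theorem 1 recovers $\mathcal M$ to error $O(\epsilon)\|\mathcal T\|_F$ at a sampling rate of order
$$
\frac{r^2\mu^*\big(\|\mathcal M\|_F^2+\|\mathcal N\|_F^2/\epsilon^2\big)\log(n/\epsilon)\log^2(nk)}{\gamma_{rk}^5\,\overline\sigma_{rk}^2\,n}.\tag{1}
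$$
Here $\overline\sigma_{rk}$ is the smallest singular value of $\mathcal M$ in the frequency domain, and $\gamma_{rk}$ is the relative gap below it. The parameter $\mu^*$ bounds the coherence of $\mathcal M$ and also the entries and slices of $\mathcal N$.

For noiseless tensors, convex programming gives exact recovery from $O(\mu_0rnk)$ entries times logarithmic factors [3], [4]. Noisy tensors are treated under a signal-to-noise condition in [13]. For noiseless matrices, the optimal count $\Theta(\mu_0rn\log n)$ was recently attained by nuclear norm minimization [6], [7] and by a nonconvex method [8]; see also [9]. Gamarnik, Li and Zhang [10] removed the factor $\log n$ for approximate matrix recovery, at the cost of powers of the rank and the condition number. With an arbitrary residual, the matrix bounds of [11] and [12] amplify the noise by $\sqrt n$ and $r^{1.5+o(1)}$, respectively.

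Three obstacles separate these results from a sharp form of (1): 1) every observed entry mixes all frequencies, so the problem does not split into $k$ matrix problems; 2) tensor incoherence controls only an average over frequencies, and individual Fourier slices may be fully coherent; and 3) for an arbitrary residual, the sampling noise need not be small in spectral norm. This paper deals with all three.

First, we introduce entropic incoherence and the algorithm Tubal-Ent-Proj, which alternates a gradient step with a convex relaxation of the projection onto incoherent tensors. Its sampling rate (Theorem 1) is linear in $r$, is free of the condition number, and needs no bound on the entries or slices of $\mathcal N$. At the confidence level of [1], it improves (1) by a factor of order at least $r^2\gamma_{rk}^{-3}\log(nk)$. The main tool is an entropy inequality for Gaussian matrices with arbitrary variances (Lemma 7).

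Secondly, we prove a matching lower bound. For constant gap and confidence, it determines the dependence on the dimensions, rank, coherence, accuracy and noise level together (Theorem 2).

Thirdly, we characterize the Orlicz-type incoherence conditions under which this rate holds (Theorem 3). The condition used in [1], [3] is not among them, so the matrix rate does not carry over to tensors under that condition.

These gains cost running time. Each iteration solves a convex program with semidefinite constraints, which is polynomial but more expensive than a least squares step. We make no new claim about the algorithm of [1].

Section II introduces the model, and Section III presents the algorithm. Section IV states the guarantees, and Section V compares them with earlier bounds. Section VI concludes. The longer proofs are in the Appendix.

## II. Notations and Preliminaries

Tensors are real and written in calligraphic letters. The data tensor has size $m\times n\times k$ with $m\le n$, and $K=mnk$. Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote small and large positive absolute constants.

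### A. Low-tubal-rank Tensor Model

We index the third mode by $t\in\mathbb Z_k$. The *Fourier slices* of $\mathcal A$ are
$$A_f=\sum_{t}\mathcal A(:,:,t)\,e^{-2\pi\mathrm i ft/k},\qquad f\in\mathbb Z_k .$$
A family of slices defines a real tensor exactly when $A_{-f}=\overline{A_f}$. Write $\operatorname{avg}_f=\frac1k\sum_f$. The t-product, transpose and entrywise inner product satisfy [2]
$$(\mathcal A*\mathcal B)_f=A_fB_f,\qquad(\mathcal A^\dagger)_f=A_f^*,\qquad\langle\mathcal A,\mathcal B\rangle=\operatorname{avg}_f\operatorname{tr}(A_f^*B_f).$$
Square roots of tensors are taken slice by slice in the frequency domain.

The *tubal-rank* of $\mathcal M$ is $\max_f\operatorname{rank}M_f$. If it equals $r$, there is a reduced t-SVD $\mathcal M=\mathcal U*\Theta*\mathcal V^\dagger$, in which each $U_f$ and $V_f$ has $r$ orthonormal columns. We put $\mathcal Q^U=\mathcal U*\mathcal U^\dagger$ and $\mathcal Q^V=\mathcal V*\mathcal V^\dagger$.

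**Definition 1 (Gap).** The decomposition $\mathcal T=\mathcal M+\mathcal N$ has *gap* $\gamma\in(0,1]$ if, for every $f$, the matrix $M_f$ consists of the $r$ leading terms of an SVD of $T_f$, and $\sigma_{r+1}(T_f)\le(1-\gamma)\sigma_r(T_f)$.

This compares singular values only within a frequency. In the setting of [1], it holds with $\gamma=\gamma_{rk}$.

### B. Entropic Incoherence

The *leverage profiles* of $\mathcal M$ are the $m+n$ functions $f\mapsto(Q^U_f)_{ii}$ and $f\mapsto(Q^V_f)_{jj}$. A *gauge* is a convex nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ and $\varphi(1)=1$.

**Definition 2 (Incoherence).** The tensor $\mathcal M$ is *$(\varphi,\alpha)$-incoherent* if every leverage profile $\ell$ satisfies
$$\operatorname{avg}_f\varphi\big(\ell(f)/\alpha\big)\le1 .$$
It has *entropic coherence* at most $\mu$ if it is $(\psi,\mu r/m)$-incoherent, where
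$$\psi(x)=x\log_2(1+x).$$
It has *average coherence* at most $\mu_0$ if every profile has mean at most $\mu_0r/m$.

The tensor incoherence condition of [1], [3] with parameter $\mu_0$ implies average coherence at most $\mu_0$. The two are the same when $m=n$.

**Lemma 1.**

(a) If $\ell\ge0$ and $\operatorname{avg}_f\psi(\ell/\alpha)\le1$, then $\operatorname{avg}_f\ell\le\alpha$ and $\operatorname{avg}_f\,\ell\log(e+\ell/\alpha)\le2\alpha$. In particular, the entropic coherence is at least $1$.

(b) If all profiles are at most $\mu_0r/m$ at every frequency, the entropic coherence is at most $\mu_0$.

(c) If the average coherence is at most $\mu_0\le m/r$, the entropic coherence is at most $\mu_0\Lambda$, where
$$\Lambda=\log_2\Big(1+\min\Big\{k,\frac{m}{\mu_0r}\Big\}\Big).\tag{2}$$

*Proof.* For (a), use Jensen's inequality and $x\log(e+x)\le x+\psi(x)$. The last claim follows because the $m$ profiles of $\mathcal U$ sum to $r$. Part (b) follows from $\psi(1)=1$. For (c), put $\alpha_0=\mu_0r/m$. Every profile is at most $\min\{k\alpha_0,1\}$, and $\Lambda\ge1$. Hence $\psi(\ell/(\Lambda\alpha_0))\le\ell/\alpha_0$, which has mean at most $1$. ∎

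## III. Problem Statement and Proposed Algorithm

### A. Problem Statement

Fix a nonzero tensor $\mathcal T=\mathcal M+\mathcal N$, where $\mathcal M$ has tubal-rank $r$ and entropic coherence at most $\mu$. Put
$$\alpha=\mu r/m,\qquad\nu=\|\mathcal N\|_F/\|\mathcal T\|_F .$$
A *batch of rate $q$* is a random set containing each entry independently with probability $q$. We observe $\mathcal T$ on a batch $\Omega$ of rate $p$. The operator $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero. As in [1], the goal is to find $\widehat{\mathcal X}\in\mathbb R^{m\times r\times k}$ and $\widehat{\mathcal Y}\in\mathbb R^{n\times r\times k}$ with
$$\|\widehat{\mathcal X}*\widehat{\mathcal Y}^\dagger-\mathcal M\|_F\le\epsilon\|\mathcal T\|_F.\tag{3}$$

### B. The Entropic Projection Algorithm

We replace incoherent projectors by a convex set that contains them. For $d\in\{m,n\}$, let $\mathbb F_d$ consist of the tensors $\mathcal Q\in\mathbb R^{d\times d\times k}$ with Hermitian Fourier slices such that
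$$0\preceq Q_f\preceq I,\quad\operatorname{tr}Q_f\le r\quad\text{for all }f,\qquad\operatorname{avg}_f\psi\big((Q_f)_{ii}/\alpha\big)\le1\quad\text{for all }i.$$
Let $\Phi(\mathcal W)$ be the minimum of $\max\{\|\mathcal A\|_F^2,\|\mathcal A'\|_F^2\}$ over all representations
$$\mathcal W=\mathcal Q^{1/2}*\mathcal A=\mathcal A'*\mathcal Q'^{1/2},\qquad\mathcal Q\in\mathbb F_m,\quad\mathcal Q'\in\mathbb F_n.\tag{4}$$
The minimum exists because each $\mathbb F_d$ is compact and contains $\mathcal I/n$. We have $\Phi(\mathcal W)\ge\|\mathcal W\|_F^2$. Equality holds at $\mathcal M$, as the choice $\mathcal Q^U,\mathcal Q^V$ shows. For any tensor $\mathcal B$, define
$$\Psi_{\mathcal B}(\mathcal W)=\Phi(\mathcal W)-2\langle\mathcal B,\mathcal W\rangle+\|\mathcal B\|_F^2\ \ge\ \|\mathcal W-\mathcal B\|_F^2.\tag{5}$$
One iteration, with a batch $\Omega'$ of rate $q$, is
$$\operatorname{Step}(\mathcal W,\Omega')\in\arg\min\Psi_{\mathcal B},\qquad\mathcal B=\mathcal W+q^{-1}\mathcal P_{\Omega'}(\mathcal T-\mathcal W).\tag{6}$$
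Ties are broken by a fixed deterministic rule.

Let $\delta$ be the allowed failure probability, and let $C_0$ be the absolute constant in Lemma 4. Set
$$h=\min\Big\{\frac1\epsilon,\frac{300K^{3/2}}\delta\Big\},\quad L=\Big\lceil\log_2\frac{3h}\delta\Big\rceil,\quad L_1=\Big\lceil8\log\frac3\delta\Big\rceil,\quad q_0=2^{16}C_0\alpha,\quad q_1=\frac p{2L_1}.$$

**Algorithm 1: Tubal-Ent-Proj**

*Input:* $\mathcal P_\Omega(\mathcal T),\Omega,p,r,\mu,\epsilon,\delta$.

1. Split $\Omega$ into independent batches: $\Omega_1,\dots,\Omega_L$ of rate $q_0$, $\Omega'_1,\dots,\Omega'_{L_1}$ of rate $q_1$, and those needed by Initialize if it is called.
2. If $h=1/\epsilon$, set $\mathcal W_0=0$. Otherwise obtain $\mathcal W_0$ from Initialize.
3. For $s=1,\dots,L$, set $\mathcal W_s=\operatorname{Step}(\mathcal W_{s-1},\Omega_s)$.
4. Set $\overline{\mathcal W}=\operatorname{Median}(\mathcal W_1,\dots,\mathcal W_L)$.
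5. For $s=1,\dots,L_1$, set $\widehat{\mathcal M}_s=\operatorname{Factor}(\operatorname{Step}(\overline{\mathcal W},\Omega'_s))$.

*Output:* the factors $(\widehat{\mathcal X},\widehat{\mathcal Y})$ of $\operatorname{Median}(\widehat{\mathcal M}_1,\dots,\widehat{\mathcal M}_{L_1})$.

Lines 3 and 4 bring the error down to the size of the residual. Line 5 uses larger batches to go below it. Initialize is called only for very small $\epsilon$.

**Remark 1.** The outer loop follows singular value projection with fresh samples [14]. Without its diagonal constraints, $\Phi$ is a slicewise squared spectral $k$-support norm [15], an instance of the matrix perspective relaxation [16]. Diagonal constraints are known to remove logarithmic factors in community detection [17]. Here they are imposed on both sides, and they couple the frequencies through $\psi$.

### C. Key Routines

*1) Splitting the samples.* Suppose the required rates $\rho_1,\rho_2,\dots$ sum to at most $p$, and put $p'=1-\prod_s(1-\rho_s)\le p$. Keep each element of $\Omega$ with probability $p'/p$. For each kept element, draw its memberships from $\bigotimes_s\operatorname{Bernoulli}(\rho_s)$, conditioned on being nonzero. This produces independent batches of the required rates.

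*2) Median.* For each candidate, find the smallest Frobenius ball centered at it that contains more than half of the candidates. Return a candidate whose ball is smallest, as in [18]. If more than half of the candidates lie within $b$ of a tensor $\mathcal A$, the output lies within $3b$ of $\mathcal A$. Indeed, its ball has radius at most $2b$ and contains one of those candidates.

*3) Factor.* Given $\mathcal W$, take $\mathcal Q$ from an optimal representation (4). Write $Q_f=\sum_a\pi_au_au_a^*$ with orthonormal $u_a$ and $\pi_a\in(0,1]$. Place intervals of lengths $\pi_a$ end to end in $[0,r)$. Let $S_f$ index those that meet $\theta+\mathbb Z$, where $\theta$ is uniform in $[0,1)$. Then $|S_f|\le r$ and $\mathbb P(a\in S_f)=\pi_a$. Return the tensor with slices
$$\widetilde W_f=\sum_{a\in S_f}\pi_a^{-1}u_au_a^*W_f .$$
We do this for one frequency in each pair $\{f,-f\}$ and conjugate for the other. When $f=-f$, we use real eigenvectors. The result is real and has tubal-rank at most $r$, so its t-SVD gives the output factors.

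**Lemma 2.** The tensor $\widetilde{\mathcal W}=\operatorname{Factor}(\mathcal W)$ satisfies $\mathbb E\widetilde{\mathcal W}=\mathcal W$. For every $\mathcal B$, it also satisfies $\mathbb E\|\widetilde{\mathcal W}-\mathcal B\|_F^2\le\Psi_{\mathcal B}(\mathcal W)$.

*Proof.* The columns of $W_f=Q_f^{1/2}A_f$ lie in the span of the $u_a$, which gives the first claim. Moreover,
$$\mathbb E\|\widetilde W_f\|_F^2=\sum_a\pi_a^{-1}\|u_a^*W_f\|_2^2=\sum_a\|u_a^*A_f\|_2^2\le\|A_f\|_F^2 .$$
Average over $f$ and expand the square. ∎

*4) Initialize.* This routine reuses samples through the random shift and rounding device of Saks and Zhou [19]. Put
$$J=\Big\lfloor\log_2\frac\delta{50K\epsilon}\Big\rfloor,\qquad L_0=\Big\lceil\log_2\frac{40JK}\delta\Big\rceil .$$
Let Sweep apply $L_0$ successive steps with one fixed list of batches of rate $q_0$. Let $\operatorname{Sweep}'$ do the same with a second list. Set $S=2\|\operatorname{Sweep}'(0)\|_F$, and return $0$ if $S=0$.

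Otherwise put $\lambda_s=2^{-s}S$ and draw independent uniform $\theta_s\in[0,1)$. Let $R_s$ apply $x\mapsto\lambda_s\lfloor x/\lambda_s+\theta_s\rfloor$ to every entry. Starting from $\mathcal A_0=0$, compute
$$\mathcal A_s=R_s(\operatorname{Sweep}(\mathcal A_{s-1})),\qquad s=1,\dots,J,$$
and return $\mathcal A_J$.

### D. Implementation of the Projection Step

By Schur complements, (6) amounts to minimizing $\phi-2\langle\mathcal B,\mathcal W\rangle$ over $\mathcal Q\in\mathbb F_m$, $\mathcal Q'\in\mathbb F_n$, tensors $\mathcal W,\mathcal S,\mathcal S'$ and a scalar $\phi$, subject to
$$\begin{pmatrix}Q_f&W_f\\W_f^*&S_f\end{pmatrix}\succeq0,\quad\begin{pmatrix}S'_f&W_f\\W_f^*&Q'_f\end{pmatrix}\succeq0,\quad\operatorname{avg}_f\operatorname{tr}S_f\le\phi,\quad\operatorname{avg}_f\operatorname{tr}S'_f\le\phi.\tag{7}$$
This is a semidefinite program with $m+n$ additional smooth convex constraints.

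## IV. Performance of the Proposed Algorithm

An estimator *succeeds* on a class of tensors if, for each member, it returns $\widehat{\mathcal M}$ with $\|\widehat{\mathcal M}-\mathcal M\|_F\le\epsilon\|\mathcal T\|_F$ with probability at least $2/3$. In the lower bounds, its running time and output rank are unrestricted. "Noise level $\nu$" means $\|\mathcal N\|_F\le\nu\|\mathcal T\|_F$.

### A. What Separates Tensor Completion from Matrix Completion

Suppose every Fourier slice of a $d\times d\times k$ tensor has one nonzero entry, on the diagonal, and each diagonal position is used by about $k/d$ frequencies. Every slice is fully coherent, yet the average coherence is bounded. Completing the tensor requires finding the position used by each frequency. This takes about $\log d$ bits per frequency, a cost that average coherence does not record. The next lemma, proved in Appendix F, makes this precise.

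**Lemma 3.** Let $d\ge1/c$ be an integer, $r\ge2$, $rd\le m$ and $k\ge8d$. Let $0<\epsilon,\nu\le c$ satisfy $\nu^2/\epsilon^2\le cd/\log(nk)$. Consider the tensors with gap $1/2$ and noise level $\nu$ whose leverage profiles are each either bounded by $1/d$ or the indicator of at most $2k/d$ frequencies. Success on this class requires
$$p\ge c\,\frac{\log d}{d}\,\frac{\nu^2}{\epsilon^2}.$$

### B. Sampling Complexity and Computational Complexity

*1) Recovery error.* Put $H=\min\{1/\epsilon,\ nk\log(2/\epsilon)\}$.

**Theorem 1.** Let $\epsilon,\delta\in(0,1/2]$. Let $\mathcal T=\mathcal M+\mathcal N$ have gap $\gamma$, where $\mathcal M$ has tubal-rank $r$ and entropic coherence at most $\mu$. If
$$1\ \ge\ p\ \ge\ C\,\frac{\mu r}{m}\Big(\log\frac H\delta+\frac{\nu^2}{\gamma^2\epsilon^2}\log\frac1\delta\Big),\tag{8}$$
then the output of Algorithm 1 satisfies (3) with probability at least $1-\delta$.

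If $\nu\le\epsilon/24$, the gap assumption and the second term of (8) can both be dropped. In that case $\mathcal N$ is an arbitrary tensor of that size.

The proof is in Appendix B. It rests on a norm $\|\cdot\|_\sharp$ that measures how far a perturbation can move the minimizer in (6). Every random tensor $\mathcal Z$ with independent centered entries satisfies $\mathbb E\|\mathcal Z\|_\sharp^2\le C_0\alpha\,\mathbb E\|\mathcal Z\|_F^2$, whatever the variances of those entries. Hence a batch of rate $O(\alpha)$ contracts the error, however unevenly that error is distributed.

*2) Optimality.*

**Theorem 2.** Let $\mu\ge18$, $\mu r/m\le c$, $0<\epsilon\le c$ and $0\le\nu\le c$. Consider the tensors with gap $1/2$ and noise level $\nu$ whose leading tubal-rank-$r$ part has entropic coherence at most $\mu$. Success on this class requires
$$p\ge c\min\Big\{1,\ \frac{\mu r}m\Big(\log\min\{1/\epsilon,nk\}+\frac{\nu^2}{\epsilon^2}\Big)\Big\}.$$

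The proof is in Appendix F. For constant $\gamma$ and $\delta$, Theorems 1 and 2 agree up to a constant factor for all $\epsilon\ge e^{-nk}$. The next result shows that the gauge $\psi$ cannot be weakened.

**Theorem 3.**

(a) Let $\mu_0\ge3$, $r\ge2$, $\alpha_0=\mu_0r/m\le c$ and $k\ge24/\alpha_0$. Let $0<\epsilon,\nu\le c$ satisfy $\alpha_0\nu^2/\epsilon^2\le c/\log(nk)$. Success on the tensors with gap $1/2$, noise level $\nu$ and *average* coherence at most $\mu_0$ requires
$$p\ge c\,\frac{\mu_0r}m\,\log\Big(\frac m{\mu_0r}\Big)\frac{\nu^2}{\epsilon^2}.$$

(b) Let $\varphi$ be a gauge. The guarantee of Theorem 1 is attainable for all $(\varphi,\mu r/m)$-incoherent tensors, by some estimator and with $C$ depending only on $\varphi$, if and only if
$$\liminf_{x\to\infty}\frac{\varphi(x)}{x\log x}>0.\tag{9}$$

*Proof.* For (a), apply Lemma 3 with $d=\lceil2/\alpha_0\rceil\le3/\alpha_0$. Every profile in that lemma has mean at most $2/d\le\alpha_0$.

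For (b), first assume (9). Then $\psi\le A(1+\varphi)$ for some $A\ge1$. By convexity of $\psi$, a $(\varphi,\alpha)$-incoherent tensor is $(\psi,2A\alpha)$-incoherent, so Theorem 1 applies.

Conversely, suppose the guarantee is attainable. For large $x$, take $\alpha=1/x$ and $d=\lceil2\varphi(x)\rceil\ge2x$. Let $r=2$, $m=n=2d$ and $k=8d$, and let $\epsilon=\nu$ be a small constant. The tensors in Lemma 3 are $(\varphi,\alpha)$-incoherent, because $1/d\le\alpha$ and $2\varphi(x)/d\le1$. The assumed guarantee gives success at $p=O(1/x)$. Lemma 3 requires $p\ge c\log x/(3\varphi(x))$. Together these give (9). ∎

**Remark 2.** By Lemma 1(c), Theorem 1 holds under the incoherence condition of [1] with $\mu=\mu_0\Lambda$. In the range of Theorem 3(a), the resulting bound is optimal, including the factor $\Lambda$, whenever $\nu^2/\epsilon^2\ge\log(1/\epsilon)$. For $k=1$ we have $\Lambda=1$. Thus long tubes raise the optimal sampling rate by an unbounded factor.

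*3) Computational complexity.*

**Theorem 4.** Algorithm 1 can be implemented with $\operatorname{poly}(K,\log(1/\epsilon),\log(1/\delta))$ arithmetic operations. The guarantee of Theorem 1 is retained after adjusting absolute constants.

The proof, which accounts for inexact minimization, is in Appendix G.

## V. Evaluation Against Existing Bounds

Our evaluation is analytical; we report no experiments. Take $m=n$, and let $\mu_0\le\mu^*$ bound the average coherence. Put $\bar\kappa^2=\|\mathcal M\|_F^2/(r\overline\sigma_{rk}^2)\ge1$ and $\gamma=\gamma_{rk}$. The rate (1) is at least
$$\frac{\mu_0r^3\bar\kappa^2}{\gamma^5n}\Big(1+\frac{\nu^2}{\epsilon^2}\Big)\log\frac n\epsilon\,\log^2(nk).$$
With $\delta=n^{-2}$, the rate (8) is at most
$$C\,\frac{\mu_0r\Lambda}{\gamma^2n}\Big(1+\frac{\nu^2}{\epsilon^2}\Big)\log\frac n\epsilon .$$
The saving is therefore of order at least $r^2\bar\kappa^2\gamma^{-3}\log(nk)$, under weaker hypotheses. We compare square tensors because [1] writes $\max(m,n)$ in the denominator. The well-conditioned noiseless examples in Appendix F show that $\min(m,n)$ is needed there.

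The table lists the other closest results. Constants are omitted, $\kappa$ is the condition number, and the last two rows take $\delta$ constant.

| Result | Data | Number of samples | Error |
|---|---|---|---|
| [3], as stated | tensor, $\mathcal N=0$ | $\mu_0rnk\log(nk)$ | $0$ |
| [4] | tensor, $\mathcal N=0$ | $\mu_0rnk\log^2(nk)$ | $0$ |
| [6]–[8] | matrix, $\mathcal N=0$ | $\mu_0rn\log n$ | $0$ |
| [10] | matrix, $\mathcal N=0$, regular-graph sampling | $(\kappa^2\mu_0^2r^4+\mu_0r\log\frac1\epsilon)\,n\log\frac1\epsilon$ | $\epsilon\lVert\mathcal T\rVert_F$ |
| [12] | matrix, any $\mathcal N$, $\mu_0=\widetilde O(1)$ | $\widetilde O(r^{2+o(1)}n)$ | $r^{1.5+o(1)}\lVert\mathcal N\rVert_F$ |
| Theorem 1 | tensor, any $\mathcal N$ with $24\nu\le\epsilon$ | $\mu rnk\log H$ | $\epsilon\lVert\mathcal T\rVert_F$ |
| Theorem 1 | tensor, gap $\gamma$ | $\mu rnk(\log H+\nu^2/(\gamma\epsilon)^2)$ | $\epsilon\lVert\mathcal T\rVert_F$ |

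Theorem 1 does not improve the results on exact noiseless recovery. Its gains are for the approximate problem (3), where it allows an uneven residual and an error far below $\|\mathcal N\|_F$.

## VI. Conclusions

For constant gap, we have determined the sampling complexity of approximate low-tubal-rank tensor completion and attained it in polynomial time. The governing quantity is the $L\log L$ norm of the leverage profiles. Their mean, which earlier work uses, underestimates the difficulty by a logarithmic factor in the worst case.

Several questions remain open. We do not claim that the factor $\gamma^{-2}$ is optimal. When the bound is expressed through $\mu_0$ alone, the factor $\Lambda$ is proved necessary only in the range described in Remark 2. It would also be useful to attain (8) at the cost per iteration of alternating minimization.

## Appendix

Appendix A states three lemmas, from which Appendix B derives Theorem 1. Appendices C, D and E prove these lemmas, and each depends only on the ones after it. Appendix F proves the lower bounds, and Appendix G proves Theorem 4.

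### A. Additional Definitions and Lemmas

Define
$$\|\mathcal Z\|_\sharp=\sup_{\mathcal W\ne\mathcal M}\frac{|\langle\mathcal Z,\mathcal W-\mathcal M\rangle|}{\Psi_{\mathcal M}(\mathcal W)^{1/2}}.$$
By (5), this is a norm bounded by $\|\mathcal Z\|_F$.

**Lemma 4 (Sampling noise).** There is an absolute constant $C_0\ge1$ such that every $\mathcal Z$ with independent, centered, square-integrable entries satisfies
$$\mathbb E\|\mathcal Z\|_\sharp^2\le C_0\alpha\,\mathbb E\|\mathcal Z\|_F^2 .$$

**Lemma 5 (One step).** Fix $\mathcal W$, and let $\Omega'$ be a batch of rate $q$. Put $\mathcal W^+=\operatorname{Step}(\mathcal W,\Omega')$ and $D=\Psi_{\mathcal M}(\mathcal W^+)^{1/2}$. There is a random variable $\xi\ge0$ with
$$(\mathbb E\xi^2)^{1/2}\le2^{-7}\sqrt{q_0/q}\,\|\mathcal T-\mathcal W\|_F\tag{10}$$
such that:

(a) $\|\mathcal T-\mathcal W^+\|_F\le\|\mathcal N\|_F+\xi$;

(b) $D\le2\|\mathcal N\|_F+\xi$;

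(c) $D\le\xi/\gamma$ if the decomposition has gap $\gamma$.

**Lemma 6 (Starting point).** If $\nu\le\sqrt K\epsilon$, then $\|\mathcal T-\mathcal W_0\|_F\le h\epsilon\|\mathcal T\|_F$ with probability at least $1-\delta/3$.

### B. Proof of Theorem 1

*The sample budget.* Since $K\le(nk)^2$, we have $L=O(\log(H/\delta))$. If Initialize is called, then $K/\delta\le1/\epsilon$ and $J\le\log_2(1/\epsilon)$. Hence
$$JK/\delta\le\min\{\epsilon^{-2},\ 2(nk)^2\log(2/\epsilon)/\delta\},$$
and $L_0=O(\log(H/\delta))$ too. For large $C$, the batches of rate $q_0$ therefore have total rate at most $p/2$. So line 1 is possible.

Condition (8) gives $q_1\ge q_0$. When its second term is present, it also gives
$$q_1\ge64q_0\nu^2/(\gamma\epsilon)^2.\tag{11}$$
In both cases of the theorem we have $\nu\le\sqrt m\,\epsilon/2$. In the case with a gap, this follows from (8), $p\le1$ and $\alpha\ge1/m$. Thus Lemma 6 applies. Condition on a starting point satisfying its conclusion.

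*Lines 3 and 4.* Put $b=(\nu+\epsilon)\|\mathcal T\|_F$ and $a_s=\|\mathcal T-\mathcal W_s\|_F/b$, so that $a_0\le h$. By Lemma 5(a),
$$a_s\le1+\chi_sa_{s-1},$$
where $\chi_s\ge0$ has conditional mean at most $2^{-7}$ given the past. If $a_s>2$, then $a_s\le2(a_s-1)\le2\chi_sa_{s-1}$. With $v_s=\max\{a_s,2\}$, it follows in every case that
$$64^{\mathbf 1[a_s>2]}\,v_s\le(1+128\chi_s)\,v_{s-1}.$$
Let $B$ count the indices $s\in\{1,\dots,L\}$ with $a_s>2$. Multiplying these inequalities and taking expectations gives $\mathbb E\,64^B\le2^Lh$. Hence
$$\mathbb P(B\ge L/3)\le2^{-L}h\le\delta/3 .$$
Outside this event, the property of Median gives $\|\mathcal T-\overline{\mathcal W}\|_F\le6b$. Condition on such a $\overline{\mathcal W}$.

*Line 5.* The tensors $\widehat{\mathcal M}_s$ are now independent. Let
$$\eta=\big(\mathbb E\|\widehat{\mathcal M}_s-\mathcal M\|_F^2\big)^{1/2}\big/\|\mathcal T\|_F .$$
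If $\nu\le\epsilon/24$, Lemmas 2 and 5(b) give
$$\eta\le2\nu+\tfrac6{128}(\nu+\epsilon)\le0.15\,\epsilon .$$
Otherwise $\nu+\epsilon\le25\nu$, and Lemmas 2 and 5(c), with (11), give
$$\eta\le\tfrac{150}{128}\sqrt{q_0/q_1}\,\nu/\gamma\le0.15\,\epsilon .$$
In particular $\eta\le\epsilon/6$. Each $\widehat{\mathcal M}_s$ therefore lies within $\epsilon\|\mathcal T\|_F/3$ of $\mathcal M$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them do so, except with probability $e^{-L_1/8}\le\delta/3$. Their Median then satisfies (3). The three failure probabilities sum to at most $\delta$. ∎

### C. Initialization

*Proof of Lemma 6.* The claim is immediate if $h=1/\epsilon$. Otherwise $\epsilon<\delta/(300K^{3/2})$, so $J\ge1$. Iterating Lemma 5(a) shows that, for every fixed $\mathcal W$,
$$\mathbb E\|\mathcal T-\operatorname{Sweep}(\mathcal W)\|_F\le2\|\mathcal N\|_F+2^{-L_0}\|\mathcal T-\mathcal W\|_F.\tag{12}$$
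The same holds for $\operatorname{Sweep}'$. By Markov's inequality, $\|\mathcal T\|_F\le S\le3\|\mathcal T\|_F$ except with probability $4\nu+2^{1-L_0}\le\delta/10$. Condition on such an $S$.

Define $\mathcal A_0^\circ=0$ and $\mathcal A_s^\circ=R_s(\mathcal T)$. These tensors are independent of the batches in Sweep, and $\|\mathcal T-\mathcal A_s^\circ\|_F\le\sqrt K\lambda_s$.

For fixed $\mathcal A$, a union bound over the entries gives
$$\mathbb P_{\theta_s}\big(R_s(\mathcal A)\ne R_s(\mathcal T)\big)\le\sqrt K\,\|\mathcal A-\mathcal T\|_F/\lambda_s .$$
The shift $\theta_s$ is independent of $\operatorname{Sweep}(\mathcal A^\circ_{s-1})$. Using (12) and $\|\mathcal N\|_F\le\sqrt K\epsilon S$, we obtain
$$\mathbb P\big(R_s(\operatorname{Sweep}(\mathcal A_{s-1}^\circ))\ne\mathcal A_s^\circ\big)\le2^{s+1}K\epsilon+2^{1-L_0}K .$$
The sum over $s\le J$ is at most $0.08\,\delta+0.05\,\delta$. If none of these events occurs, induction gives $\mathcal A_s=\mathcal A_s^\circ$ for all $s$. Then
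$$\|\mathcal T-\mathcal A_J\|_F\le3\sqrt K\,2^{-J}\|\mathcal T\|_F\le h\epsilon\|\mathcal T\|_F .\qquad∎$$

### D. The Projection Step

*Proof of Lemma 5.* In (6), write $\mathcal B=\mathcal T+\mathcal Z$. The entries of $\mathcal Z$ are independent and centered, and $\mathbb E\|\mathcal Z\|_F^2\le\|\mathcal T-\mathcal W\|_F^2/q$. Put $\xi=2\|\mathcal Z\|_\sharp$. Lemma 4 gives (10).

Let $\Delta=\mathcal W^+-\mathcal M$. Expand $\Psi_{\mathcal B}(\mathcal W^+)\le\Psi_{\mathcal B}(\mathcal M)$, using $\Phi(\mathcal M)=\|\mathcal M\|_F^2$. This yields
$$\Psi_{\mathcal T}(\mathcal W^+)-\|\mathcal N\|_F^2=D^2-2\langle\mathcal N,\Delta\rangle\le2\langle\mathcal Z,\Delta\rangle\le\xi D.\tag{13}$$
Since $\|\Delta\|_F\le D$, part (b) follows. Substituting (b) into (13) gives $\Psi_{\mathcal T}(\mathcal W^+)\le(\|\mathcal N\|_F+\xi)^2$, which proves (a).

For (c), it suffices by (13) to prove
$$2\langle\mathcal N,\Delta\rangle\le(1-\gamma)D^2.\tag{14}$$
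If $\gamma=1$, then $\mathcal N=0$. Otherwise, by the Eckart–Young theorem, $M_f$ is a best rank-$r$ approximation of $M_f+N_f/(1-\gamma)$. Expanding this statement shows that every $\widetilde{\mathcal W}$ of tubal-rank at most $r$ satisfies
$$2\langle\mathcal N,\widetilde{\mathcal W}-\mathcal M\rangle\le(1-\gamma)\|\widetilde{\mathcal W}-\mathcal M\|_F^2 .$$
Take $\widetilde{\mathcal W}=\operatorname{Factor}(\mathcal W^+)$ and average using Lemma 2. This gives (14). ∎

### E. Bounding the Sampling Noise

The following inequality replaces a bound on the spectral norm. Its logarithm measures how far the test matrix exceeds a reference profile $u$, and no dimension appears. The proof uses the dyadic rounding of Bilu and Linial [20].

**Lemma 7 (Entropy inequality).** Let $G\in\mathbb R^{m\times n}$ have independent centered Gaussian entries with variances $s_{ij}$. Suppose all row sums and column sums of $(s_{ij})$ are at most $1$. Fix $u_1,\dots,u_m>0$, and put $C_1=1280$. There is a random variable $R\ge0$ with $\mathbb ER\le C_1\sum_iu_i$ such that, simultaneously for all real $P\succeq0$,
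$$\operatorname{tr}(G^TPG)\le R+C_1\sum_iP_{ii}\log(e+P_{ii}/u_i).$$
Here $m$ and $n$ are arbitrary.

*Proof.* Call $x\in\mathbb R^m$ *dyadic* if its entries lie in $\{0\}\cup\{\pm2^a:a\in\mathbb Z\}$. For such $x$, put
$$c_j(x)=\sum_{i:x_i\ne0}s_{ij}\le1,\qquad F(x)=\sum_j\big(2-c_j(x)\big)(G^Tx)_j^2\ \ge\ \|G^Tx\|_2^2 .$$
Let $\mathbb D_b$ be the set of dyadic vectors whose nonzero entries have modulus at least $2^b$. For $z\in\mathbb D_b$, obtain $z'$ by deleting the entries of modulus $2^b$. Put $\Delta_b(z)=F(z)-F(z')$.

*Step 1: one increment.* Fix $z\in\mathbb D_b$. Let $y=2^{-b}G^Tz'$, $v_j=c_j(z)-c_j(z')$ and $\pi_j=2-c_j(z)\in[1,2]$. The vectors $z'$ and $z-z'$ have disjoint supports. Hence we may write
$$2^{-b}\big(G^T(z-z')\big)_j=\sqrt{v_j}\,g_j,$$
where the $g_j$ are independent standard Gaussians, independent of $y$. Then
$$4^{-b-2}\Delta_b(z)=\sum_j\Big(a_jg_j+\lambda_jg_j^2-\frac{v_jy_j^2}{16}\Big),\qquad a_j=\frac{\pi_jy_j\sqrt{v_j}}8,\quad\lambda_j=\frac{\pi_jv_j}{16}.$$
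We have $a_j^2\le v_jy_j^2/16$ and $\lambda_j\le v_j/8\le1/8$. Apply, conditionally on $y$, the identity
$$\mathbb Ee^{ag+\lambda g^2}=(1-2\lambda)^{-1/2}\exp\Big(\frac{a^2}{2(1-2\lambda)}\Big).$$
The negative term absorbs the exponential factor, and $(1-2\lambda_j)^{-1/2}\le e^{v_j/4}$. The bound on the row sums gives $\sum_jv_j\le|\operatorname{supp}z|$. Therefore
$$\mathbb E\exp\big(4^{-b-2}\Delta_b(z)\big)\le e^{|\operatorname{supp}z|}.\tag{15}$$

*Step 2: all increments.* Let $\rho_{ib}=\min\{1,4^{-b}u_i\}^2$, and define
$$\Sigma_b=\sum_{z\in\mathbb D_b}\exp\big(4^{-b-2}\Delta_b(z)\big)\prod_{i:z_i\ne0}\frac{2^b\rho_{ib}}{e\,|z_i|},\qquad R=\sum_{b\in\mathbb Z}4^{b+2}\log\Sigma_b .$$
The term $z=0$ shows that $\Sigma_b\ge1$. By (15), $\mathbb E\Sigma_b\le\prod_i(1+4\rho_{ib})$, so $\mathbb E\log\Sigma_b\le4\sum_i\rho_{ib}$. Two geometric sums give $\sum_b4^b\rho_{ib}\le3u_i$. Thus $\mathbb ER\le192\sum_iu_i$.

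Every term of $\Sigma_b$ is at most $\Sigma_b$. Hence, for all $z\in\mathbb D_b$,
$$\Delta_b(z)\le4^{b+2}\Big[\log\Sigma_b+\sum_{i:z_i\ne0}\Big(1+\log\frac{|z_i|}{2^b}+2\log\Big(e+\frac{z_i^2}{u_i}\Big)\Big)\Big].\tag{16}$$
For dyadic $x$, let $x^{(b)}$ keep the entries of modulus at least $2^b$. Then $F(x)=\sum_b\Delta_b(x^{(b)})$. When (16) is summed over $b$, a coordinate with $|x_i|=2^a$ contributes only for $b\le a$. Using $\sum_{j\ge0}4^{-j}=4/3$ and $\sum_{j\ge0}j4^{-j}=4/9$, we get
$$\|G^Tx\|_2^2\le R+80\sum_ix_i^2\log(e+x_i^2/u_i).\tag{17}$$

*Step 3: from vectors to matrices.* Fix $G$ and $P$, and draw $w\sim N(0,P)$. Round each $w_i$ without bias to a neighboring dyadic number $x_i$, so that $|x_i|\le2|w_i|$. By Jensen's inequality and (17),
$$\operatorname{tr}(G^TPG)\le\mathbb E\|G^Tx\|_2^2\le R+320\sum_i\mathbb E\,w_i^2\log(e+4w_i^2/u_i).$$
Write $w_i=\sqrt{P_{ii}}\,g$ with $g$ standard Gaussian. Then $e+4w_i^2/u_i\le(1+4g^2)(e+P_{ii}/u_i)$. Jensen's inequality for the law weighted by $g^2$ gives $\mathbb E\,g^2\log(1+4g^2)\le\log13<3$. So the $i$-th expectation is at most $4P_{ii}\log(e+P_{ii}/u_i)$. ∎

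*Proof of Lemma 4.*

*Step 1: a deterministic bound.* We claim that
$$\|\mathcal Z\|_\sharp^2\le\|\mathcal Z*\mathcal Q^V\|_F^2+\sup_{\mathcal Q\in\mathbb F_m}\|\mathcal Q^{1/2}*\mathcal Z\|_F^2.\tag{18}$$
Write $\mathcal W=\mathcal Q^{1/2}*\mathcal A$ with $\|\mathcal A\|_F^2\le\Phi(\mathcal W)$. Put $\mathcal E_1=(\mathcal W-\mathcal M)*\mathcal Q^V$ and $\mathcal E_2=\mathcal A*(\mathcal I-\mathcal Q^V)$. Then
$$\langle\mathcal Z,\mathcal W-\mathcal M\rangle=\langle\mathcal Z*\mathcal Q^V,\mathcal E_1\rangle+\langle\mathcal Q^{1/2}*\mathcal Z,\mathcal E_2\rangle .$$
Since $\|\mathcal W*\mathcal Q^V\|_F\le\|\mathcal A*\mathcal Q^V\|_F$, we also have
$$\|\mathcal E_1\|_F^2+\|\mathcal E_2\|_F^2\le\|\mathcal A\|_F^2-2\langle\mathcal W,\mathcal M\rangle+\|\mathcal M\|_F^2\le\Psi_{\mathcal M}(\mathcal W).$$
The Cauchy–Schwarz inequality proves (18). The second representation in (4) gives its mirror image, with $\mathcal Q^U$ and $\mathbb F_n$.

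*Step 2: reduction to Gaussian entries.* Let $\mathcal G$ have independent standard Gaussian entries, and let $\odot$ denote the entrywise product. Symmetrization and Jensen's inequality give
$$\mathbb E\|\mathcal Z\|_\sharp^2\le4\,\mathbb E\|\operatorname{sign}(\mathcal G)\odot\mathcal Z\|_\sharp^2\le2\pi\,\mathbb E\|\mathcal G\odot\mathcal Z\|_\sharp^2 .$$
After conditioning on $\mathcal Z$, it suffices to treat independent centered Gaussian entries with arbitrary variances.

*Step 3: splitting the tubes.* Put
$$\sigma_{ij}^2=\mathbb E\|\mathcal Z(i,j,:)\|_2^2,\quad w_i=\sum_j\sigma_{ij}^2,\quad w'_j=\sum_i\sigma_{ij}^2,\quad\sigma^2=\sum_iw_i=\mathbb E\|\mathcal Z\|_F^2 .$$
Slices of zero variance can be ignored. Let $\mathcal Z'$ keep the tubes with $w_i\ge w_j'$, and let $\mathcal Z''=\mathcal Z-\mathcal Z'$.

Put $\Gamma=\operatorname{diag}(w_i)$. For fixed $f$, consider $\Gamma^{-1/2}\operatorname{Re}Z'_f$ and $\Gamma^{-1/2}\operatorname{Im}Z'_f$. Each has independent Gaussian entries of variance at most $\sigma_{ij}^2/\max\{w_i,w'_j\}$. Both therefore satisfy the hypothesis of Lemma 7. Apply it with $u_i=\alpha w_i$, obtaining variables $R_f$ and $R'_f$ of mean at most $C_1\alpha\sigma^2$.

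For $\mathcal Q\in\mathbb F_m$, use the test matrix $P=\Gamma^{1/2}(\operatorname{Re}Q_f)\Gamma^{1/2}\succeq0$. Every real matrix $A$ satisfies $\operatorname{tr}(A^TQ_fA)=\operatorname{tr}(A^T(\operatorname{Re}Q_f)A)$. Hence
$$\|Q_f^{1/2}Z'_f\|_F^2\le2R_f+2R'_f+4C_1\sum_iw_i(Q_f)_{ii}\log\big(e+(Q_f)_{ii}/\alpha\big).$$
Average over $f$ and apply Lemma 1(a). No independence between frequencies is needed. We obtain
$$\mathbb E\sup_{\mathcal Q\in\mathbb F_m}\|\mathcal Q^{1/2}*\mathcal Z'\|_F^2\le12C_1\alpha\sigma^2 .$$
Independence of the entries and Lemma 1(a) also give
$$\mathbb E\|\mathcal Z'*\mathcal Q^V\|_F^2=\sum_{i,j,t}\mathbb E(\mathcal Z'_{ijt})^2\,\operatorname{avg}_f(Q^V_f)_{jj}\le\alpha\sigma^2 .$$
By (18), $\mathbb E\|\mathcal Z'\|_\sharp^2\le(12C_1+1)\alpha\sigma^2$. The mirror argument gives the same bound for $\mathcal Z''$. The triangle inequality completes the proof, with $C_0=8\pi(12C_1+1)$. ∎

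### F. Lower Bounds

The first construction below adapts the unobserved-block argument of Candès and Tao [21]. The last follows the channel-capacity approach to sparse recovery of Price and Woodruff [22].

We use the following form of Fano's inequality [23]. Let $s$ be uniform on a finite set, and let the observations have law $\mathbb P_s$. Suppose every fixed Frobenius ball of radius $\rho$ contains $\mathcal M_s$ with probability at most $e^{-\beta}$. Then, for every estimator and every reference law $\mathbb P_0$,
$$\mathbb P\big(\|\widehat{\mathcal M}-\mathcal M_s\|_F\le\rho\big)\le\frac{\mathbb E_s\operatorname{KL}(\mathbb P_s\|\mathbb P_0)+\log2}{\beta}.\tag{19}$$
In all three constructions, unspecified entries are zero.

*Proof of Theorem 2.* Put $d=\lceil2/\alpha\rceil\le3/\alpha$, so that $rd\le m$. We prove the two terms separately.

*1) The accuracy term.* Put
$$H_1=\min\{1/\epsilon,nk\},\qquad k'=\min\{k,\lceil H_1\rceil\},\qquad n'=\lfloor n/r\rfloor .$$
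The hypotheses make $H_1$ larger than any prescribed constant. Choose $r$ blocks of $d$ rows and $n'$ columns, with disjoint row sets and disjoint column sets. For $(i,j)$ in a block and $0\le t<k'$, set
$$\mathcal T_{ijt}=\mathbf 1[t=0]+s_{jt}/(2k'),$$
where the $s_{jt}$ are independent uniform signs.

In each Fourier slice, every block has the form $\mathbf 1y^T$ with $1/2\le|y_j|\le3/2$. So $\mathcal T$ has tubal-rank $r$, and its leverages are at most $\max\{1/d,9/n'\}\le\alpha$. It belongs to the class, with $\mathcal N=0$. Also $\|\mathcal T\|_F^2\le9drn'/4$.

Suppose $p\le\min\{1/2,(\alpha/12)\log H_1\}$. There are $K_1=rn'k'\ge H_1/2$ signs. Each is unobserved, independently, with probability
$$\zeta=(1-p)^d\ge e^{-2pd}\ge H_1^{-1/2}.$$
Given the observations, the unobserved signs are independent and uniform. For each of them, at least one of its two values forces squared error at least $d/(4k'^2)$ on its $d$ entries. The number of such errors therefore dominates $\operatorname{Binomial}(K_1,\zeta/2)$, whose mean is at least $\sqrt{H_1}/4$. By Chebyshev's inequality, it is at least $K_1\zeta/4$ with probability above $1/2$.

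On that event, the relative squared error is at least
$$\zeta/(36k')\ge\epsilon^{3/2}/72>\epsilon^2 .$$
So success requires $p>\min\{1/2,(\alpha/12)\log H_1\}$.

*2) The noise term.* If $\nu<48\epsilon$, part 1 suffices. Otherwise decrease $\nu$, if necessary, until $\alpha\nu^2/\epsilon^2\le c_1$, where $c_1$ is a small constant fixed below. Since $\alpha\le c$, we retain $\theta=24\epsilon/\nu\le1/2$.

Let the first frontal slice be block diagonal with $r$ blocks of size $d\times d$. Draw $s$ uniformly from $\{\pm1\}^{rd}$. Within the blocks, let the entries be $1+\nu X_{ij}/4$, where, given $s$, the $X_{ij}$ are independent signs of mean $\theta s_j$. All Fourier slices equal this matrix.

Each block is within Frobenius distance $\nu d/4$ of the all-ones matrix. Its first singular value is therefore at least $(1-\nu/4)d$, and the remaining ones have Euclidean norm at most $\nu d/4$. Its rows and columns have norm at most $(1+\nu/4)\sqrt d$. So the squared entries of its leading singular vectors are at most $2/d\le\alpha$. Every such tensor belongs to the class, and $\|\mathcal T\|_F\le2\sqrt r\,d$.

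Put $\mathcal M_s=\mathbb E[\mathcal T\mid s]$. Its blocks have rank one and entries $1+6\epsilon s_j$. In each block, $\mathcal M-\mathcal M_s$ has rank at most two, and its spectral norm is at most twice that of $\mathcal T-\mathcal M_s$. A $d\times d$ matrix with independent centered entries bounded by $2$ has expected squared spectral norm at most $Cd$ [24, Theorem 4.4.5]. Thus
$$\mathbb E\|\mathcal M-\mathcal M_s\|_F^2\le C\nu^2rd .$$
For small $c_1$, it follows that $\|\mathcal M-\mathcal M_s\|_F\le\epsilon\sqrt r\,d$ with probability at least $0.9$. A successful estimator is then within $\rho=3\epsilon\sqrt r\,d$ of $\mathcal M_s$ with probability at least $1/2$.

Write $\operatorname{Ham}$ for Hamming distance. We have $\|\mathcal M_s-\mathcal M_{s'}\|_F^2=144\epsilon^2d\operatorname{Ham}(s,s')$. Two parameters in one ball of radius $\rho$ thus differ in at most $rd/4$ places. By Hoeffding's inequality, (19) applies with $\beta=rd/8$.

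Let $\mathbb P_0$ correspond to unbiased $X_{ij}$. Then $\operatorname{KL}(\mathbb P_s\|\mathbb P_0)\le prd^2\theta^2$. As $d$ is large, (19) gives $pd\theta^2\ge1/32$. In terms of the original noise level, this is $p\ge c\min\{1,\alpha\nu^2/\epsilon^2\}$. ∎

*Proof of Lemma 3.* Use $r$ diagonal blocks of size $d\times d$. In every Fourier slice of $\mathcal M_s$, the last block is $\mathbf 1\mathbf 1^T/d$. For $a<r$, block $a$ at frequency $f$ has one nonzero entry, equal to $12\epsilon/\sqrt{r-1}$. It sits at diagonal position $s_{af}\in\{1,\dots,d\}$, where $s_{a,-f}=s_{af}$.

Let $F=\lfloor(k-1)/2\rfloor$ and $g=\lfloor F/d\rfloor$. For each $a$, divide the frequencies $1,\dots,gd$ into $g$ groups of size $d$. Label each group by an independent uniform permutation of $\{1,\dots,d\}$. Give fixed distinct labels to $gd+1,\dots,F$, and label $1$ to the frequencies with $f=-f$. In each block, a label is used at most $2g+4\le2k/d$ times. The number of random labels is
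$$K_2=(r-1)gd\ge(r-1)k/8 .$$

Form $\mathcal T$ by adding independent $N(0,\tau^2)$ noise to the entries of the diagonal tubes in the first $r-1$ blocks, where
$$\tau^2=\frac{\nu^2}{100(r-1)dk}.$$
The noise has Frobenius norm at most $\nu$ with probability at least $0.99$. All its Fourier coefficients have modulus at most $\epsilon/\sqrt{r-1}$, except with probability $4nk\exp(-25d\epsilon^2/\nu^2)\le0.01$.

On these two events, the leading part $\mathcal M$ consists of the last block and the planted diagonal positions. Moreover, $1\le\|\mathcal T\|_F\le2$, the tensor belongs to the stated class, and $\|\mathcal M-\mathcal M_s\|_F\le\epsilon$. So a successful estimator is within $\rho=3\epsilon$ of $\mathcal M_s$ with probability at least $1/2$.

By Parseval's identity,
$$\|\mathcal M_s-\mathcal M_{s'}\|_F^2=\frac{576\epsilon^2}{k(r-1)}\operatorname{Ham}(s,s'),$$
where the distance counts the $K_2$ random labels. Two parameters in one ball of radius $\rho$ thus differ in at most $K_2/2$ places. Such a ball contains at most $2^{K_2}d^{K_2/2}$ parameters, out of $(d!)^{K_2/d}\ge(d/e)^{K_2}$. For large $d$, (19) applies with $\beta=\frac14K_2\log d$.

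Let $\mathbb P_0$ be the law without the planted entries. The planted part has squared norm $144\epsilon^2$ and is supported on the noisy tubes. Hence
$$\operatorname{KL}(\mathbb P_s\|\mathbb P_0)=\frac{144p\epsilon^2}{2\tau^2}\le CpdK_2\frac{\epsilon^2}{\nu^2}.$$
Substituting into (19) proves the lemma. ∎

### G. Inexact Minimization

*Proof of Theorem 4.* If $\mathcal B=0$, the step returns $0$. Otherwise rescale so that $\|\mathcal B\|_F=1$. At an optimum of (7) we have $\phi\le2\sqrt\phi$, so we may add the constraint $\phi\le4n$.

The feasible set then has polynomially bounded diameter and an efficient separation oracle. It contains a ball of inverse polynomial radius around the point
$$\mathcal W=0,\quad\mathcal Q=\frac{\mathcal I}{2n},\quad\mathcal Q'=\frac{\mathcal I}{2n},\quad\mathcal S=\mathcal I,\quad\mathcal S'=\mathcal I,\quad\phi=2n .$$
The ellipsoid method [25] therefore finds, deterministically, a feasible point within $\tau^2$ of the optimum in $\operatorname{poly}(K,\log(1/\tau))$ operations. Take $\tau=c\epsilon/m^2$. The algorithm makes polynomially many calls to Step, and its other routines take polynomial time.

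It remains to check the guarantee. Use the returned $\mathcal Q$ in Factor, and the returned $\phi\ge\Phi(\mathcal W^+)$ in place of $\Phi(\mathcal W^+)$. Then Lemma 2 and (14) are unchanged. The right side of (13) becomes $\xi D+\omega^2$, where $\omega=\tau\|\mathcal B\|_F$. Solving the resulting quadratic inequalities gives Lemma 5(a)–(c) with $\xi+\omega$ in place of $\xi$.

All batch rates are at least $q_0\ge1/m$, so
$$\omega\le\tau m\|\mathcal T-\mathcal W\|_F+\tau\|\mathcal T\|_F .$$
Since $q_0/q\ge1/m$, the first term is absorbed in (10) after doubling $q_0$.

In Initialize and in line 3, the second term replaces $\nu$ by $\nu+\tau$. This is at most both $\sqrt K\epsilon$ and $\nu+\epsilon$, so those arguments stand. In line 5, it adds $\tau$ to $\eta$ when $\nu\le\epsilon/24$. Otherwise it adds $\tau/\gamma$, and in that case (8) gives $\gamma\ge1/(24\sqrt m)$. For small $c$, both additions fit in the margin between $0.15\,\epsilon$ and $\epsilon/6$. ∎
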